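\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,mdframed}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}
\newmdtheoremenv{boxedtheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\Km}{K_{\mathrm{mdp}}}
\newcommand{\Kg}{K_{\mathrm{game}}}
\allowdisplaybreaks

\title{Minimax Multi-Objective Reinforcement Learning with Generative Models:\\ Long Horizons and Opponents Each Cost $\sqrt m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

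\begin{document}
\maketitle

\begin{abstract}
In multi-objective reinforcement learning (MORL), one dataset must serve every weighting of $m$ objectives. In discounted Markov decision processes (MDPs), this was recently shown to cost only a factor $\log m$. We show that the cost becomes polynomial if the discount is removed or an opponent is added, and we determine it up to logarithmic factors. It is $\sqrt m$ in average-reward MDPs, $\sqrt m$ in discounted zero-sum Markov games, and $m$ in average-reward games. All of these are cases of one formula. Consider $S$ states, $A$ actions, horizon $H\le\infty$, span bound $B$ and per-step accuracy $\epsilon$, and let $d=\min\{m,S,\epsilon^{-2},H^2\}$. With a generative model, the minimax sample complexity is $\tilde\Theta(SA\min\{H,B\sqrt d\}/\epsilon^2)$ for MDPs, and $\sqrt d$ times as much for games. The bounds hold both for estimating optimal values and for learning stationary policies, and the lower bounds allow adaptive sampling.
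\end{abstract}

\section{Introduction}

A decision-making system often has many objectives whose relative weights are settled only after the data have been collected. A network operator, for example, tracks the delay and loss of many classes of traffic, and its priorities change with its contracts. Multi-objective reinforcement learning (MORL) asks for one dataset from which the optimal value and a good policy can be computed for every such preference.

\citet{zhou2020} asked how many samples this takes. For discounted Markov decision processes (MDPs) with $m$ objectives, they proved that about $m$ times the single-objective sample size is enough, and they left the lower bound open. \citet{wang2026} recently reduced the factor $m$ to $\log m$. This suggests that additional objectives are almost free.

Two features of applications lie outside that result. First, a system such as a network runs indefinitely and is judged by its long-run average. Second, it often faces other parties and needs a guarantee against their worst behavior. Both features were already present in the multi-criterion model of \citet{mannor2004}. With one objective, neither is known to be costly on its own: for average rewards the span of the bias takes the place of the horizon \citep{zurek2024}, and discounted turn-based games are as easy as MDPs \citep{sidford2020,cui2021}. We therefore ask:
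\begin{center}
\textit{Are additional objectives still almost free over long horizons, or against an opponent?}
\end{center}

\paragraph{Our contributions}
They are not, and we determine their price. Let $S$ and $A$ be the numbers of states and (joint) actions, and let $H=1/(1-\gamma)$, so that $H=\infty$ is the average-reward case. Let $B\le H$ bound the span of the optimal value or bias for each preference, and let $\epsilon$ be the accuracy in reward per step. Define
\begin{equation}\label{eq:K}
d=\min\{m,S,\epsilon^{-2},H^2\},\qquad \Km=\min\{H,B\sqrt d\},\qquad \Kg=\sqrt d\cdot\Km .
\end{equation}
We prove that the minimax sample complexity is $\tilde\Theta(SA\Km/\epsilon^2)$ for MDPs and $\tilde\Theta(SA\Kg/\epsilon^2)$ for zero-sum games (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound assumes that $\epsilon$ is below an absolute constant and that $B$ is at least of order $\log S$. Table~\ref{tab} shows the four extreme cases.

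\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Discounted ($B=H$) & Average reward ($H=\infty$)\\
\midrule
MDP & $SAH/\epsilon^2$ \ \citep{wang2026} & $\sqrt m\cdot SAB/\epsilon^2$ \ (new)\\
Zero-sum game & $\sqrt m\cdot SAH/\epsilon^2$ \ (new) & $m\cdot SAB/\epsilon^2$ \ (new)\\
\bottomrule
\end{tabular}
\caption{Minimax sample complexity, up to logarithmic factors, when $m\le\min\{S,\epsilon^{-2},H^2\}$.}
\label{tab}
\end{table}

The lower bounds rest on two ways of turning a small change of preference into a large change of value while the span stays bounded. The upper bound for MDPs refines the chaining argument of \citet{wang2026}. That argument fails for games, as our lower bound shows it must. We replace it by two estimates. The first says that all states share a single budget for large sampling errors. The second says that a state at which the value jumps far cannot be visited often.

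\paragraph{Notation}
For a vector $f$ indexed by states, $\spn(f)=\max f-\min f$. For a transition kernel $Q$, we write $Qf$ for the conditional mean of $f$ at the next state and $\VV_Qf=Qf^2-(Qf)^2$ for its conditional variance. For a measure $\mu$, $\mu(f)$ is the integral of $f$. Operations on vectors are entrywise, and $x_+=\max\{x,0\}$. The letters $c$ and $C$ in bounds denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(mSAB/(\epsilon\delta))$.

\section{Related Work}

Earlier work differs mainly in whether one preference or all preferences must be served.

\paragraph{All preferences}
Value iteration over all linear preferences was studied by \citet{barrett2008} and \citet{yang2019}, and given a finite-sample analysis by \citet{zhou2020}. The closest work to ours is \citet{wang2026}, which settles discounted MDPs without a span bound, with sharper logarithmic factors than ours. We take from it the rounding of preferences, the chaining of optimal values, the one-sided variance bound, and the use of a code to single out an action in the lower bound.

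In episodic problems, \citet{wu2021} give upper bounds with a factor $\min\{m,S\}$. They also state a lower bound with that factor, but \citet{wang2026} points out that its key lemma fails for $\ell_1$-normalized preferences. A finite list of rewards costs a logarithmic factor \citep{chen2026}, and the class of all rewards costs a factor $S$ \citep{jin2020}. Like the lower bound of \citet{jin2020}, ours decodes nearly uniform transition distributions from the learner's answers.

\paragraph{One preference}
The single-objective rates are known for discounted MDPs \citep{azar2013,agarwal2020,li2020}, for discounted games in terms of joint actions \citep{sidford2020,zhang2020,cui2021}, and for average-reward MDPs \citep{wang2022,zurek2024}. We use the absorbing-state device of \citet{agarwal2020}, and the reduction to a discounted problem with span-dependent variance from \citep{wang2022,zurek2024}. A single target set, utility or constraint on a vector return is studied for average rewards in \citep{mannor2004,cheung2019,wei2025} and for episodic games in \citep{yu2021}. \citet{luo2026} compute the average-cost Pareto frontier of a known model. We know of no earlier minimax rate for serving all preferences with average rewards or with an opponent.

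\section{Preliminaries}

\paragraph{Multi-objective MDPs and games}
The state space $\cS$ has at most $S$ elements. In each state the agent and an opponent choose actions from finite sets. We write $a$ for the joint action, and each state has at most $A$ joint actions. The model is an \emph{MDP} if the opponent never has a choice. It is \emph{turn-based} if in each state at most one player has a choice. The reward vectors $\mathbf r(s,a)\in[0,1]^m$ are known, and the transition kernel $P(\cdot|s,a)$ is unknown.

A preference is a vector $w\in\Omega=\{w\ge0:\|w\|_1\le1\}$. It defines the reward $r_w=w^\top\mathbf r$, which the agent maximizes and the opponent minimizes. Signed preferences reduce to this case by adding the objectives $1-r_i$.

Policies are stationary and may be randomized. Let $\gamma\in[1/2,1]$. Given policies $(\pi,\nu)$ and an initial state $s$, the occupancy measure is $\mu(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=x,a_t=a)$ if $\gamma<1$, and the Ces\`aro limit of these probabilities if $\gamma=1$. We also write $\mu$ for its marginal on states. The per-step values are
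\[
\rho_w^{\pi,\nu}(s)=\mu(r_w),\qquad \rho^\pi_w(s)=\inf_\nu\rho_w^{\pi,\nu}(s),\qquad \rho_w^*(s)=\sup_\pi\rho_w^\pi(s).
\]
Telescoping gives, for every reward $r$ and every $h:\cS\to\mathbb R$,
\begin{equation}\label{eq:flow}
\mu(r)=(1-\gamma)h(s)+\mu(r+\gamma Ph-h).
\end{equation}
Let $\cT_{\gamma,w}h(s)$ be the value of the matrix game $(r_w+\gamma Ph)(s,\cdot)$. In an MDP this is a maximum over actions. For $\gamma<1$, this operator is a monotone $\gamma$-contraction with fixed point $V_w=H\rho_w^*$, and both players have policies that are optimal from all states \citep{shapley1953}. We then write $V_w^\pi=H\rho^\pi_w$.

A model has \emph{span at most $B$} if for every $w\in\Omega$ there are $g_w\in\mathbb R$ and $h_w\in[0,B]^\cS$ with
\begin{equation}\label{eq:span}
\cT_{\gamma,w}h_w=h_w+g_w .
\end{equation}
In that case $\rho_w^*=g_w+(1-\gamma)h_w$ by \eqref{eq:flow}. For $\gamma<1$ the condition says that $\spn(V_w)\le B$, so it always holds with $B=H$. For $\gamma=1$ it is the usual bound on the optimal bias, and it holds in every MDP of diameter at most $B$. Throughout, $B$ is finite and $1\le B\le H$.

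\paragraph{Problem statement}
The learner knows everything except $P$, including $B$. A query to the generative model at $(s,a)$ returns an independent draw from $P(\cdot|s,a)$. After its last query, the learner must be able to answer every $w\in\Omega$, either with an estimate of $\rho_w^*$ or with a near-optimal policy. As in \citep{zhou2020,wang2026}, all answers must be correct on one event of high probability.

In an MDP, the value problem amounts to estimating the Pareto frontier. Indeed, $w\mapsto\rho_w^*(s)$ is the support function of the convex set of vectors dominated by mixtures of achievable returns. The $\ell_\infty$ Hausdorff distance between two such sets is the largest difference of their support functions on $\Omega$.

\paragraph{Rounding and concentration}
We use two known tools. Put $\xi_j=2^{-j}$ and $\cW_0=\{0\}$. For $j\ge1$, put $n_j=\lceil4^j\log(4SA)\rceil$ and $\cW_j=\{w\in\Omega:n_jw\in\mathbb Z^m\}$.

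\begin{proposition}[Maurey's rounding \citep{pisier1981,wang2026}]\label{prop:round}
For every $w\in\Omega$ and $j\ge0$, some $v\in\cW_j$ has $\|r_w-r_v\|_\infty\le\xi_j$. For $j\ge1$, $\log|\cW_j|\le\min\{m,n_j\}\log(m+n_j)$.
\end{proposition}

To find $v$, draw $n_j$ objectives with probabilities $w$, giving the remaining mass to a zero reward, and take the empirical frequencies. By Hoeffding's inequality and a union bound, each attempt succeeds with probability at least $1/2$. The size bound follows from $|\cW_j|=\binom{m+n_j}{m}$.

\begin{proposition}[Bernstein's inequality and {\citep[Theorem 1]{audibert2009}}]\label{prop:bern}
Let $\hat p$ be the empirical distribution of $N$ independent draws from $p$, let $f$ be fixed, and let $x>0$. With probability at least $1-5e^{-x}$, both $q=p$ and $q=\hat p$ satisfy
\[
|(\hat p-p)(f)|\le\sqrt{2x\operatorname{Var}_q(f)/N}+3x\spn(f)/N .
\]
\end{proposition}

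\section{Model-based planning with rounded preferences}

Algorithm~\ref{alg} is the rounded plug-in method of \citet{wang2026}, applied to games as well as MDPs, with the horizon capped as in \citep{wang2022,zurek2024}. It has two phases.

\paragraph{Data collection phase}
The algorithm draws $N$ next states at each pair $(s,a)$ and stores their empirical distribution $\hat P(\cdot|s,a)$.

\paragraph{Evaluation phase}
Given a preference, the algorithm rounds it to accuracy $\epsilon$. It then solves the empirical model with horizon $H_0=\min\{H,B/\epsilon\}$. For MDPs and turn-based games, strategy iteration does this in time polynomial in $S$, $A$ and $H_0$ \citep{hansen2013}. The sets $\cW_j$ are never enumerated.

\begin{algorithm}[ht]
\caption{Model-based planning with rounded preferences}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Rewards $\mathbf r$, discount factor $\gamma$, span bound $B$, accuracy $\epsilon$, sample size $N$.
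\STATE Set $J\leftarrow\lceil\log_2(1/\epsilon)\rceil$, $H_0\leftarrow\min\{H,B/\epsilon\}$ and $\gamma_0\leftarrow1-1/H_0$.
\STATE Query each $(s,a)$ exactly $N$ times and form $\hat P$.
\FOR{each requested preference $w\in\Omega$}
\STATE Find any $v\in\cW_J$ with $\|r_w-r_v\|_\infty\le\xi_J$.
\STATE Compute the optimal value $\hat V_v$ and an optimal policy $\hat\pi_v$ of the model $(\hat P,r_v,\gamma_0)$.
\STATE Answer $\hat\rho_w\leftarrow\hat V_v/H_0$ and $\pi_w\leftarrow\hat\pi_v$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In both theorems below, $K$ stands for $\Km$ in the case of MDPs and for $\Kg$ in the case of games, as defined in \eqref{eq:K}.

\begin{boxedtheorem}\label{thm:upper}
Let $\gamma\in[1/2,1]$ and $\epsilon,\delta\in(0,1/2]$, and suppose that the model has span at most $B$. If
\[
N\ge\frac{CK}{\epsilon^2}\log^4\frac{mSAB}{\epsilon\delta},
\]
then with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, for all $w\in\Omega$ and $s\in\cS$,
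\[
|\hat\rho_w(s)-\rho_w^*(s)|\le5\epsilon\qquad\text{and}\qquad\rho_w^{\pi_w}(s)\ge\rho_w^*(s)-5\epsilon .
\]
\end{boxedtheorem}

\begin{remark}
For MDPs, $B=H$ gives the rate of \citet{wang2026} up to logarithmic factors. In terms of the unnormalized accuracy $\epsilon'=H\epsilon$ used there, it reads $SAH^3/\epsilon'^2$. The case $m=1$, $H=\infty$ gives the rate of \citet{zurek2024}. Combining those two results through a union bound or a reduction to discounting gives only the factor $\min\{m,1/\epsilon\}$ for average rewards. Theorem~\ref{thm:upper} improves it to $\min\{\sqrt m,\sqrt S,1/\epsilon\}$.
\end{remark}

We next show that no learner does better.

\begin{definition}
Fix a class of models. A learner is \emph{$(\epsilon,\delta)$-correct for values} if, in each model of the class, with probability at least $1-\delta$ its answers satisfy $\|\hat\rho_w-\rho_w^*\|_\infty\le\epsilon$ for all $w\in\Omega$. It is \emph{$(\epsilon,\delta)$-correct for policies} if the same holds for $\|\rho_w^{\pi_w}-\rho^*_w\|_\infty$. The learner may randomize and may choose its queries adaptively.
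\end{definition}

\begin{boxedtheorem}\label{thm:lower}
Let $S\ge22$, $A\ge2$, $m\ge1$, $0<\epsilon\le1/16000$ and $20\lceil\log_2S\rceil\le B\le H\le\infty$. Consider the class of MDPs, or of turn-based games, with at most $S$ states, $A$ actions per state and $m$ objectives, and with span at most $B$. Every learner that is $(\epsilon,1/4)$-correct for values or for policies makes, on some model of the class, an expected number of queries at least
\[
\frac{c\,SAK}{\epsilon^2\log(SA)} .
\]
If $H=\infty$ and $m\ge70\log(SA)$, the factor $\log(SA)$ can be dropped.
\end{boxedtheorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together are our main result.

\begin{remark}
The rates have a simple explanation. A preference can place an arbitrary pattern of rewards $\pm\xi$ on about $\xi^{-2}$ states. Waiting in those states builds up value differences of size $b=\min\{H\xi,B\}$. In an MDP this takes $b/\xi$ steps, so the variance per step is $b\xi$. In a game, the agent can announce the sign and be paid within $b$ steps, because the opponent can punish a false announcement by forcing the slow route. The variance per step is then $b$. Multiplying these variances by the number of signs, at $\xi=d^{-1/2}$, gives $\Km$ and $\Kg$.
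\end{remark}

\begin{remark}
Many objectives also change the other exponents. If $m,S\ge\epsilon^{-2}$, the average-reward rates are $\tilde\Theta(SAB/\epsilon^3)$ for MDPs and $\tilde\Theta(SAB/\epsilon^4)$ for games. If $m,S\ge H^2$ and $\epsilon'=H\epsilon\le1$, discounted games need $\tilde\Theta(SAH^4/\epsilon'^2)$ samples, one power of $H$ more than with a single objective.
\end{remark}

\begin{remark}
The hard MDPs have diameter at most $B$, and the proof uses only one initial state. So the bound also applies to estimating a single Pareto frontier, and to learners that collect trajectories. In the policy problem, some restriction such as stationarity is needed when $\gamma=1$, because a history-dependent policy could learn the model during deployment at no cost in average reward. The value problem needs no such restriction.
\end{remark}

\section{Conclusion}

We determined, up to logarithmic factors, the sample complexity of serving all linear preferences from a generative model, over the whole range from discounted to average rewards, with or without an opponent. The logarithmic cost of additional objectives in discounted MDPs does not carry over: a long horizon and an opponent each contribute a factor $\sqrt m$, until the effect saturates. The linear dependence in the bound of \citet{zhou2020} is the true one in average-reward games. Our algorithm uses the bound $B$, and our rates for simultaneous-move games count joint actions. Adapting to an unknown $B$, and finding the dependence on each player's action count separately, remain open.

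\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Until the last step of the proof, assume that $\max\{2,B\}\le H\le B/\epsilon$, so that $\gamma_0=\gamma<1$. Put $\Delta=\hat P-P$ and
\[
b_j=\min\{H\xi_j,B\},\quad d_j=\min\{m,S,\xi_j^{-2}\},\quad \zeta=\frac{\epsilon}{1000J},\quad \Lambda=C_1\log^2\frac{mSAB}{\epsilon\delta},
\]
where $C_1$ is a large absolute constant. For $C$ large enough, the hypothesis gives $N\ge\Lambda K/\zeta^2$. We have $\epsilon/2<\xi_J\le\epsilon$ and $B\le\Km\le\Kg$. For $j\le J$,
\begin{equation}\label{eq:scales}
d_jb_j\xi_j\le2\Km,\qquad d_jb_j\le4\Km/\epsilon,\qquad d_jb_j\min\{1,b_j\}\le4\Kg .
\end{equation}
To see this, note that $\xi_j\sqrt{d_j}\le1$ implies
\[
d_jb_j\xi_j\le\min\{H,B\sqrt{d_j}\},\qquad d_jb_j\le\sqrt{d_j}\min\{H,B\sqrt{d_j}\},\qquad d_jb_j^2\le H^2 .
\]
If $d<H^2$, then $d_j\le4d$. If $d=H^2$, then $\Km=H$ and $\Kg=H^2$. In both cases the first and third bounds of \eqref{eq:scales} follow, and the second follows from the first.

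Let $\soft_t(z)=\operatorname{sign}(z)(|z|-t)_+$. Put $t_j=H\xi_j$ for $j<J$ and $t_J=0$. The \emph{level-$j$ test functions} of a pair of vectors $(U,U')$ are
\[
U-U'\qquad\text{and}\qquad\soft_{t_j}(U-\theta)-\soft_{t_{j-1}}(U'-\theta),\quad \theta\in[0,H].
\]
The first lemma shows that the price of the union bound over preferences is paid once for all states together.

\begin{lemma}\label{lem:budget}
With probability at least $1-\delta$, the following holds for all $1\le j\le J$, $v\in\cW_j$, $v'\in\cW_{j-1}$, and both pairs $(U,U')\in\{(V_v,V_{v'}),(\hat V_v,\hat V_{v'})\}$. There are numbers $y_s\ge0$ with $\sum_sy_s\le\Lambda d_j$ such that, with $x_s=\Lambda+y_s$,
\begin{equation}\label{eq:good}
|\Delta f(s,a)|\le\sqrt{2x_s\VV_{P'}f(s,a)/N}+3x_s\spn(f)/N+20\zeta
\end{equation}
for all $(s,a)$, both $P'\in\{P,\hat P\}$, and all level-$j$ test functions $f$ of $(U,U')$.
\end{lemma}

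\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Fix $j$ and let $G=\zeta\mathbb Z\cap[0,H]$. Let $X_s^+(U,U')$ be the least $x_s\ge0$ for which all the inequalities \eqref{eq:good} at state $s$ hold. Define $X_s(U,U')$ in the same way, but without the term $20\zeta$ and with $\theta$ restricted to $G$. Since $|\Delta f|\le\spn(f)$, we have $X_s\le N/3$.

Moving each of $U$, $U'$ and $\theta$ by at most $\zeta$ moves a test function by at most $4\zeta$ in the supremum norm. When $x_s\le N/3$, this changes the left side of \eqref{eq:good} by at most $8\zeta$, and the first two terms on the right by at most $4\zeta$ and $8\zeta$. Hence
\begin{equation}\label{eq:perturb}
X_s^+(U,U')\le X_s(\bar U,\bar U')\quad\text{whenever }\|U-\bar U\|_\infty,\|U'-\bar U'\|_\infty\le\zeta .
\end{equation}

For a fixed pair, $X_s$ depends only on the samples drawn at $s$. Proposition~\ref{prop:bern} gives $\Pr(X_s>x)\le5A(|G|+1)e^{-x}$, and so $\EE e^{X_s/2}\le Z:=6A(|G|+1)$. Choose $C_1$ so that $Z|G|^2e^{-\Lambda/2}\le1/S$. By independence across states, every fixed pair satisfies
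\begin{equation}\label{eq:fixed}
\EE\exp\Big(\frac12\sum_s(X_s-\Lambda)_+\Big)\le(1+Ze^{-\Lambda/2})^S\le e .
\end{equation}

The pair $(\hat V_v,\hat V_{v'})$ depends on the data, so we make a whole set of states absorbing. For $I\subseteq\cS$ and $u\in[0,H]^I$, let $\hat V_v^{I,u}$ be the vector that equals $u$ on $I$ and satisfies the empirical optimality equation outside $I$. By contraction, it exists, is unique and is $1$-Lipschitz in $u$. It equals $\hat V_v$ when $u$ is the restriction of $\hat V_v$ to $I$. For fixed $I$ and $u$, it is independent of the samples drawn at the states in $I$.

Put $y_s=(X_s^+(\hat V_v,\hat V_{v'})-\Lambda)_+$. Taking $I=\{s:y_s>0\}$, rounding the values on $I$ to $G$ and using \eqref{eq:perturb} shows that
\[
\exp\Big(\frac12\sum_sy_s\Big)\le\sum_{I\subseteq\cS}\ \sum_{u,u'\in G^I}\exp\Big(\frac12\sum_{s\in I}\big(X_s(\hat V_v^{I,u},\hat V_{v'}^{I,u'})-\Lambda\big)\Big).
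\]
In each summand, condition on the samples outside $I$. The expectation of the right side is then at most $\sum_I(Z|G|^2e^{-\Lambda/2})^{|I|}\le(1+1/S)^S\le e$.

We can now apply Markov's inequality in two ways. We can apply it to the $2|\cW_j||\cW_{j-1}|$ pairs in the statement. Alternatively, we can apply it through \eqref{eq:fixed} to the at most $|G|^{2S}$ pairs of grid vectors, which control all pairs by \eqref{eq:perturb}. Using the smaller family, with probability at least $1-\delta/J$ every pair in the statement has
\[
\sum_s(X_s^+-\Lambda)_+\le2\log\Big(\frac{eJ}{\delta}\min\{2|\cW_j||\cW_{j-1}|,|G|^{2S}\}\Big)\le\Lambda d_j .
\]
The last inequality follows from Proposition~\ref{prop:round} for $C_1$ large enough. A union bound over $j$ finishes the proof.
\end{proof}

Part (a) of the next lemma is a form of the one-sided variance bound of \citet{wang2026}. Part (b) is a discrete version of Tanaka's formula for local time.

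\begin{lemma}\label{lem:drift}
Let $Q$ be a Markov kernel on $\cS$, and let $\mu$ be its occupancy measure from some state, with $\gamma\in[1/2,1)$. Suppose that $0\le W\le b$ and $\gamma QW\ge W-\eta$ for a function $\eta\ge0$. Then
\begin{enumerate}
\item[(a)] $\mu(\VV_QW)\le8b\,\mu(\eta)$;
\item[(b)] for every state $s$, \ $\mu(s)\sum_{s'}Q(s'|s)\,|W(s')-QW(s)|\le4\mu(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
By \eqref{eq:flow}, $\mu(\gamma QF-F)\le0$ for every $F\ge0$.

For (a), the hypothesis gives $W^2-(\gamma QW)^2\le2b\eta$. So $\gamma^2\VV_QW\le\gamma QW^2-W^2+2b\eta$. Integrate against $\mu$ and use $\gamma\ge1/2$.

For (b), put $\theta=QW(s)\ge0$, $F=(W-\theta)_+$ and $\Gamma=QF-(QW-\theta)_+$. Jensen's inequality gives $\Gamma\ge0$ at every state. Also $\gamma(QW-\theta)_+\ge(W-\eta-\theta)_+\ge F-\eta$, so that $\gamma\Gamma\le\gamma QF-F+\eta$. Therefore $\gamma\mu(s)\Gamma(s)\le\gamma\mu(\Gamma)\le\mu(\eta)$. Finally, $W-\theta$ has mean zero under $Q(\cdot|s)$, so $\Gamma(s)=\frac12\sum_{s'}Q(s'|s)|W(s')-\theta|$.
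\end{proof}

We do not yet know that the empirical model has a small span. Define
\[
\kappa=\max\Big\{1,\ \sup_{w\in\Omega}\spn(\hat V_w)/B\Big\},
\]
and note that $\kappa\le H/B\le1/\epsilon$.

\begin{lemma}\label{lem:transfer}
Assume the event of Lemma~\ref{lem:budget}. Let $(P_1,P_2)$ be $(P,\hat P)$ or $(\hat P,P)$, and let $w\in\cW_J$. Let $V$ be the optimal value and $\pi$ an optimal policy of the agent in $(P_1,r_w)$. Then, against every opponent policy, the discounted value of $\pi$ in $(P_2,r_w)$ is at least $V-\kappa\epsilon H/8$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix an opponent policy $\nu$ and an initial state. Put $\psi=(\pi,\nu)$, and let a subscript $\psi$ denote the average over $a\sim\psi(\cdot|s)$. Let $Q=(P_2)_\psi$, let $\mu$ be its occupancy measure, and put $E=\mu(|\Delta V|_\psi)$. Optimality of $\pi$ gives $V\le(r_w+\gamma P_1V)_\psi$, and hence
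\begin{equation}\label{eq:sub}
V\le(r_w)_\psi+\gamma QV+|\Delta V|_\psi .
\end{equation}
By \eqref{eq:flow}, the value of $\psi$ under $P_2$ at the initial state is at least $V-HE$. It suffices to prove that $E\le\kappa\epsilon/8$.

Choose $w_j\in\cW_j$ with $\|r_{w_j}-r_w\|_\infty\le\xi_j$ and $w_J=w$. Let $V_j$ be the optimal value of $(P_1,r_{w_j})$. Then $V_0=0$, $V_J=V$, $\|V_j-V\|_\infty\le t_j$ and $\spn(V_j)\le\kappa B$.

At level $j$, let $x_s=\Lambda+y_s\le2\Lambda d_j$ be the numbers that Lemma~\ref{lem:budget} gives for $(V_j,V_{j-1})$. Suppose that a test function $f$ of this pair has $\spn(f)\le8\kappa b_j$. By \eqref{eq:scales}, $3x_s\spn(f)/N\le192\kappa\zeta^2/\epsilon\le\kappa\zeta$. Averaging \eqref{eq:good} over actions, with Jensen's inequality and the law of total variance, gives
\begin{equation}\label{eq:avg}
|\Delta f|_\psi(s)\le\sqrt{2x_s\VV_Qf(s)/N}+21\kappa\zeta .
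\end{equation}

\emph{MDPs.} Put $U_j=V_j-V$, $f_j=V_j-V_{j-1}$ and $\bar E=\sum_{j=1}^J\mu(|\Delta f_j|_\psi)$. By telescoping, $\bar E$ bounds $E$ and every $\mu(|\Delta U_j|_\psi)$. We have $\spn(U_j)\le2\kappa b_j$, and so $\spn(f_j)\le6\kappa b_j$.

Since there is no opponent, $V_j\ge(r_{w_j}+\gamma P_1V_j)_\psi$ and $V=(r_w+\gamma P_1V)_\psi$. Subtracting gives $\gamma QU_j\le U_j+\xi_j+|\Delta U_j|_\psi$. Because $(1-\gamma)\max U_j\le\xi_j$, Lemma~\ref{lem:drift}(a) applies to $W=\max U_j-U_j$ with $\eta=2\xi_j+|\Delta U_j|_\psi$. It yields
\[
\mu(\VV_QU_j)\le16\kappa b_j(2\xi_j+\bar E)\le32\kappa b_j\xi_j(1+\bar E/\epsilon).
\]
Since $f_j=U_j-U_{j-1}$ and $b_{j-1}\xi_{j-1}\le4b_j\xi_j$, we get $\mu(\VV_Qf_j)\le320\kappa b_j\xi_j(1+\bar E/\epsilon)$. Now \eqref{eq:avg}, Jensen's inequality and \eqref{eq:scales} give
\[
\mu(|\Delta f_j|_\psi)\le51\zeta\sqrt{\kappa(1+\bar E/\epsilon)}+21\kappa\zeta\le\zeta(72\kappa+26\bar E/\epsilon).
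\]
Summing over $j$ gives $1000\bar E\le72\kappa\epsilon+26\bar E$. Hence $E\le\bar E\le\kappa\epsilon/8$.

\emph{Games.} The inequality for $V_j$ used above is no longer available, so we use only the drift of $V$ itself. By \eqref{eq:sub} and $\min V\ge0$, Lemma~\ref{lem:drift} applies to $W=V-\min V$ with $b=\kappa B$ and $\eta=1+|\Delta V|_\psi$. Here $\mu(\eta)=1+E$.

We chain around a different center at each state, with a truncation in the spirit of \citet{ossiander1987}. For a state $s$, put
\[
\theta_s=QV(s),\qquad F_j^s=\soft_{t_j}(V_j-\theta_s),\qquad f_j^s=F_j^s-F_{j-1}^s .
\]
Then $F_0^s=0$ and $F_J^s=V-\theta_s$, so $\Delta V(s,a)=\sum_{j=1}^J\Delta f_j^s(s,a)$. Since $|V_j-V|\le t_j$, each entry of $F_j^s$ lies between $0$ and the corresponding entry of $V-\theta_s$, and is within $2t_j$ of the latter. Consequently
\[
|f_j^s|\le\min\{|V-\theta_s|,4H\xi_j\}\le4\kappa b_j .
\]
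Fix $j$ and let $q(s)=\sum_{s'}Q(s'|s)f_j^s(s')^2$. The last display and the two parts of Lemma~\ref{lem:drift} give
\[
\mu(q)\le8\kappa B(1+E),\qquad \mu(s)q(s)\le\min\{16\kappa b_j(1+E),\,16\kappa^2b_j^2\}\quad\text{for all }s .
\]
We now use the shared budget $\sum_sy_s\le\Lambda d_j$, together with \eqref{eq:scales}:
\[
\sum_s\mu(s)x_sq(s)\le\Lambda\mu(q)+\Lambda d_j\max_s\mu(s)q(s)\le72\Lambda\kappa^2(1+E)\Kg .
\]
Apply \eqref{eq:avg} at each state $s$ to the function $f_j^s$, whose variance there is at most $q(s)$. Jensen's inequality gives
\[
\sum_s\mu(s)|\Delta f_j^s|_\psi(s)\le12\kappa\zeta\sqrt{1+E}+21\kappa\zeta\le33\kappa\zeta(1+E).
\]
Summing over $j$ gives $E\le0.033\,\kappa\epsilon(1+E)$. Since $\kappa\epsilon\le1$, we conclude that $E\le\kappa\epsilon/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $H\le B/\epsilon$. For $v\in\cW_J$, the two cases of Lemma~\ref{lem:transfer} give
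\[
\hat V_v\ge V_v-\kappa\epsilon H/8,\qquad V_v\ge V_v^{\hat\pi_v}\ge\hat V_v-\kappa\epsilon H/8 .
\]
So $\spn(\hat V_v)\le B+\kappa B/4$. Every $\hat V_w$ with $w\in\Omega$ is within $\epsilon H\le B$ of some such $\hat V_v$. Hence $\kappa\le3+\kappa/4$, that is, $\kappa\le4$. We have shown that
\begin{equation}\label{eq:net}
\|\hat V_v-V_v\|_\infty\le\epsilon H/2\quad\text{and}\quad V_v^{\hat\pi_v}\ge V_v-\epsilon H\qquad\text{for all }v\in\cW_J .
\end{equation}

Suppose next that $H>B/\epsilon$, which includes $H=\infty$. Then $H_0=B/\epsilon\ge2B$. Fix $v\in\Omega$, let $(g,h)$ solve \eqref{eq:span} for $v$, and let $V^0$ be the true optimal value at discount $\gamma_0$. Since $0\le h\le B$, we have $h+g-\epsilon\le\cT_{\gamma_0,v}h\le h+g$. By monotonicity,
\[
h+H_0(g-\epsilon)\le V^0\le h+H_0g,\qquad\text{so}\qquad\|V^0-H_0g\|_\infty\le B .
\]
Thus the model with discount $\gamma_0$ has span at most $2B$. Replacing $(H,B)$ by $(H_0,2B)$ at most doubles $K$, so \eqref{eq:net} holds for that model. Let $v\in\cW_J$. Since $g\le\rho_v^*\le g+\epsilon$, we get $\|\hat V_v/H_0-\rho_v^*\|_\infty\le5\epsilon/2$.

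For the policy, let $u$ be the true value of $\hat\pi_v$ at discount $\gamma_0$ against a best response. By \eqref{eq:net}, $\bar u:=u-(H_0g-2B)\ge0$. For every $\psi=(\hat\pi_v,\nu)$,
\[
(r_v+\gamma P\bar u)_\psi\ge(r_v+\gamma_0P\bar u)_\psi\ge\bar u+g-2\epsilon .
\]
By \eqref{eq:flow}, $\rho_v^{\hat\pi_v}\ge g-2\epsilon\ge\rho_v^*-3\epsilon$.

In both cases, replacing $v$ by the requested $w$ changes the per-step value of every pair of policies by at most $\epsilon$. This adds at most $\epsilon$ to the value error and $2\epsilon$ to the policy loss.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Notation introduced in Appendix~A is not used here. Until the last step, assume that $m\ge70\log(SA)$. Put $D=\lceil\log_2S\rceil\ge5$ and $\lambda=1000\epsilon$. Let $k$ be the largest power of two with
\begin{equation}\label{eq:k}
k\le\min\big\{m/4,\ S/22,\ (16\lambda)^{-2},\ (H/(20D))^2\big\}.
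\end{equation}
The right side is at least $1$. Put
\[
L=\min\{B,H/\sqrt k\}/20,\qquad L'=2L\sqrt k .
\]
Then $D\le L$ and $2L\le L'\le H/10$.

An action of \emph{duration} $t\in[1,H/2]$ keeps the state unchanged with probability $(1-1/t)/\gamma$. It moves with the remaining probability $p_t$. Since $\gamma p_t=1/t-1/H$, we have $1/(2t)\le\gamma p_t\le p_t\le1/t$.

\paragraph{The hard MDPs}
The agent descends deterministically from the root $o$ of a binary tree of depth at most $D$, choosing a child at each step. The leaves are $\lfloor S/4\rfloor$ \emph{sources} and $2k$ \emph{gates}. There are also $2k$ states $v_{jz}$, one for each gate, where $j\in\{1,\dots,k\}$ and $z\in\{\pm1\}$.
\begin{itemize}
\item A gate has one action, of duration $2L$, which leads to its state $v_{jz}$.
\item A state $v_{jz}$ has two actions, both leading to $o$: \emph{work}, of duration $L'$, and \emph{quit}, of duration $2L$.
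\item A source has an \emph{idle} action, which returns to $o$ at once, and $A-1$ \emph{probing} actions of duration $t=L'$.
\end{itemize}
There are $n\ge SA/10$ probing pairs, indexed by $i$. Each has a hidden vector $\sigma^i\in\{\pm1\}^k$. When pair $i$ moves, it produces the outcome $(j,z)$ with probability $(1+\alpha z\sigma^i_j)/(2k)$ and goes to $v_{jz}$. The number $\alpha$ is fixed below.

\paragraph{The hard games}
We make two changes. Probing actions have the shorter duration $t=L$, and the outcome $(j,z)$ leads to a new state $x_{jz}$.
\begin{itemize}
\item At $x_{jz}$ the agent either \emph{concedes}, moving to a state $y_-$, or \emph{claims}, moving to a state $x'_{jz}$.
\item At $x'_{jz}$ the opponent either \emph{accepts}, moving to a state $y_+$, or \emph{challenges}, moving to $v_{jz}$.
\item Each of $y_+$ and $y_-$ has one action, of duration $L$, which leads to $o$.
\end{itemize}
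Both models have at most $2\lfloor S/4\rfloor+10k+1\le S$ states.

Put $h_0=2L$ for the MDP and $h_0=\gamma^2L$ for the game, and define $\alpha$ by $\gamma p_th_0\alpha=\lambda$. Then
\begin{equation}\label{eq:alpha}
\alpha\le2\lambda\sqrt k\ \text{ in the MDP},\qquad\alpha\le8\lambda\ \text{ in the game}.
\end{equation}
By \eqref{eq:k}, $\alpha\le1/2$ in both cases.

\begin{lemma}\label{lem:span}
For every reward with values in $[0,1]$, equation \eqref{eq:span} has a solution in these models with $h\in[0,B]^\cS$. The MDPs have diameter at most $B$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Call the states of the MDP \emph{basic}. An action of duration $t$, when repeated, moves within $2t$ steps on average. So, whatever the opponent does, the agent can reach $o$ from any state in expected time at most $D+8L$. From $o$ it can reach any basic state in expected time at most $D+4L$. This bounds the diameter of the MDP by $14L\le B$.

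Let $V$ be the optimal value at any discount $\gamma'<1$. If the agent can force a move from $s$ to $s'$ in a random time $T$, then $V(s)\ge\inf_\nu\EE[\gamma'^{\,T}]V(s')\ge V(s')-\sup_\nu\EE T$. Hence $\min V$ is within $2D+12L$ of the maximum of $V$ over basic states. From any other state, every play enters a basic state within $2+2L$ steps on average, so $V$ exceeds that maximum by at most $2+2L$. Altogether $\spn(V)\le17L\le B$.

Thus $h=V-\min V$ and $g=(1-\gamma')\min V$ solve \eqref{eq:span} at discount $\gamma'$. If $\gamma<1$, take $\gamma'=\gamma$. If $\gamma=1$, take a convergent subsequence as $\gamma'\uparrow1$.
\end{proof}

For a probing pair $i$ and a vector $\tau\in\{\pm1\}^k$, we will ask the learner about a signed reward $R_{i,\tau}$ with the following values, and with value zero elsewhere.
\[
\begin{array}{cccccc}
\toprule
\text{work at }v_{jz}&\text{quit, gates}&y_+&y_-&\text{pair }i&\text{other probing pairs}\\
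\midrule
\tau_jz/\sqrt k&-1&1&-\gamma&-7\lambda/8&\text{at most }-1/4\\
\bottomrule
\end{array}
\]

\begin{lemma}\label{lem:objectives}
There are at most $m$ objectives with values in $[0,1]$, not depending on $\sigma$, such that for every $(i,\tau)$ some $w\in\Omega$ has $r_w=R_{i,\tau}/5+\text{constant}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:objectives}]
Let $M$ be a $k\times k$ Hadamard matrix, and let $\ell=\lceil16\log n\rceil$. Choose words $\omega^1,\dots,\omega^n\in\{\pm1\}^\ell$ whose pairwise inner products are at most $\ell/2$. They exist because two random words violate this with probability at most $e^{-\ell/8}\le n^{-2}$. Define the following features with values in $[-1,1]$, each zero where not specified.
\begin{itemize}
\item For $1\le l\le k$, $\phi_l$ equals $M_{jl}z$ on the work action at $v_{jz}$.
\item For $1\le l\le\ell$, $\chi_l$ equals $\omega^{i'}_l$ on each probing pair $i'$.
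\item $\phi_0$ equals $-1$ on quit actions and gates, $1$ at $y_+$, $-\gamma$ at $y_-$, and $-1/2-7\lambda/8$ on all probing pairs.
\end{itemize}
Put $u=k^{-3/2}M^\top\tau$. Then $Mu=\tau/\sqrt k$ and $\|u\|_1\le\sqrt k\|u\|_2=1$. The reward
\[
R_{i,\tau}=\phi_0+\sum_{l=1}^ku_l\phi_l+\frac1{2\ell}\sum_{l=1}^\ell\omega^i_l\chi_l
\]
has the required values, and its coefficients have $\ell_1$ norm at most $5/2$.

For each feature $\phi$, take the two objectives $(1\pm\phi)/2$. There are $2(k+\ell+1)\le m$ of them. If $\phi$ has coefficient $\beta$, give weight $2|\beta|/5$ to the objective with the sign of $\beta$. This defines $w$.
\end{proof}

An $\epsilon$-accurate answer for $w$ is therefore a $5\epsilon$-accurate answer for $R_{i,\tau}$. Call the learner's output \emph{valid for $\sigma$} if, in the model $\sigma$, it is $5\epsilon$-accurate at the root for every $R_{i,\tau}$.

\begin{lemma}\label{lem:separate}
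If one output is valid for both $\sigma$ and $\tilde\sigma$, then for every $i$ the vectors $\sigma^i$ and $\tilde\sigma^i$ differ in at most $k/8$ coordinates.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
Suppose that they differ in more than $k/8$ coordinates. Take $\tau=\sigma^i$ and $R=R_{i,\tau}$. Define $h=0$ on the tree, including its leaves, and
\begin{gather*}
h(v_{jz})=2L\tau_jz,\qquad h(y_+)=L,\qquad h(y_-)=-\gamma L,\\
h(x'_{jz})=\gamma\min\{L,2L\tau_jz\},\qquad h(x_{jz})=\gamma\max\{-\gamma L,h(x'_{jz})\}=\gamma^2L\tau_jz .
\end{gather*}
Call $R+\gamma Ph-h$ the \emph{advantage}. By \eqref{eq:flow} and $h(o)=0$, the value of any pair of policies at $o$ is the mean advantage under their occupancy measure $\mu$. The advantages are as follows.
\begin{itemize}
\item Moves in the tree, idling, working and the actions at $y_\pm$ have advantage $0$.
\item Quit actions and gates have advantage at most $-1+2L/(2L)=0$.
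\item At $x_{jz}$ both actions have advantage at most $0$. The \emph{truthful} action, which claims exactly when $\tau_jz=1$, has advantage $0$.
\item Let $\nu_\tau$ accept exactly when $\tau_jz=1$. Its actions have advantage $0$. Challenging when $\tau_jz=1$ has advantage $\gamma L$.
\item The outcome $(j,z)$ leads to a state with $h=h_0\tau_jz$. So a probing pair with hidden vector $\sigma'$ has advantage $R+\lambda\langle\tau,\sigma'\rangle/k$. This is negative for all pairs other than $i$. For pair $i$ it equals $\lambda/8$ in model $\sigma$, and is less than $-\lambda/8$ in model $\tilde\sigma$.
\end{itemize}
Given a policy $\pi$, let $\mu_i$ and $\tilde\mu_i$ be the occupancies of pair $i$ under $(\pi,\nu_\tau)$ in the two models. Write $\rho$ and $\tilde\rho$ for values at $o$ in the two models. The list gives
\begin{equation}\label{eq:ub}
\rho^\pi\le\lambda\mu_i/8,\qquad\tilde\rho^\pi\le-\lambda\tilde\mu_i/8 .
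\end{equation}
Going to a source and idling earns $0$, so $\tilde\rho^*=0$.

To estimate occupancies, consider the chain that after each step is reset to $o$ with probability $1-\gamma$. Its unique stationary distribution is $\mu$. This also holds for $\gamma=1$, because $o$ is reachable from every state under all policies. Hence the occupancy of a pair is its expected number of uses in one excursion from $o$, divided by the expected length of the excursion. In this chain, a repeated action of duration $t$ lasts exactly $t$ steps on average.

An excursion contains at most one probing outcome, and no source is visited after it. So the expected number of uses of pair $i$ is the same in both models. The probability of any given excursion changes by a factor of at most $(1+\alpha)/(1-\alpha)\le3$, and so does the expected length. Therefore
\begin{equation}\label{eq:three}
\tilde\mu_i\ge\mu_i/3 .
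\end{equation}

We next show that
\begin{equation}\label{eq:lb}
\rho^*\ge\lambda/32 .
\end{equation}
Let the agent always go to pair $i$, always work, and act truthfully. An excursion reaches the source with probability at least $1-D/H\ge0.95$. In the MDP, the occupancy of pair $i$ is then at least $0.95L'/(D+2L')\ge1/4$, which gives \eqref{eq:lb}.

In the game, fix any opponent policy, and let $\beta$ be the total occupancy of the states $v_{jz}$. An excursion spends on average at most $D+2+2L$ steps outside those states. So pair $i$ has occupancy at least $(1-\beta)\cdot0.95L/(D+2+2L)\ge(1-\beta)/4$. The states $v_{jz}$ are entered only through challenges of true claims, so these challenges have total occupancy $\beta/(\gamma L')$. The value is therefore at least
\[
\frac{(1-\beta)\lambda}{32}+\frac{\beta}{2\sqrt k}\ge\frac\lambda{32}.
\]

Now $\rho^*-\tilde\rho^*\ge\lambda/32>10\epsilon$, so no value estimate is $5\epsilon$-accurate in both models. If a policy $\pi$ is $5\epsilon$-optimal in model $\sigma$, then \eqref{eq:ub} and \eqref{eq:lb} give $\mu_i\ge0.21$. By \eqref{eq:three} and \eqref{eq:ub}, $\tilde\rho^\pi\le-0.07\lambda/8<\tilde\rho^*-5\epsilon$. So no policy is $5\epsilon$-optimal in both models either. This contradicts validity.
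\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:span} and~\ref{lem:objectives}, the hard models belong to the class. Suppose that a correct learner makes at most $T$ queries in expectation on each of them. Let $T_i$ be its number of queries at pair $i$, and put $p=p_t$.

We use Assouad's method. Draw all $nk$ signs of $\sigma$ independently and uniformly. Run the learner, and let $\hat\sigma$ be the first sign array for which its output is valid, or an arbitrary array if there is none. With probability at least $3/4$ the output is valid for $\sigma$. By Lemma~\ref{lem:separate}, the expected fraction of wrong signs in $\hat\sigma$ is at most $1/8+1/4=3/8$.

Flipping the sign $\sigma^i_j$ changes only the answers to queries at pair $i$. By the chain rule, the Kullback--Leibler divergence between the two laws of the transcript is
\[
\EE_\sigma[T_i]\cdot\frac{p\alpha}{k}\log\frac{1+\alpha}{1-\alpha}\le\frac{4p\alpha^2}{k}\EE_\sigma[T_i].
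\]
Its average over $i$, $j$ and $\sigma$ is at most $4p\alpha^2T/(nk)$. A test between two equally likely laws at total variation distance $\mathrm{TV}$ errs with probability at least $(1-\mathrm{TV})/2$. By Pinsker's and Jensen's inequalities,
\[
\frac38\ge\frac12\Big(1-\sqrt{\frac{2p\alpha^2T}{nk}}\Big),\qquad\text{that is,}\qquad T\ge\frac{nk}{32p\alpha^2}.
\]
Substituting $p\le1/t$ and \eqref{eq:alpha} gives
\[
T\ge\frac{cSA}{\epsilon^2}\min\{H,B\sqrt k\}\ \text{ for MDPs},\qquad
T\ge\frac{cSA}{\epsilon^2}\sqrt k\min\{H,B\sqrt k\}\ \text{ for games}.
\]
If one of the first three terms attains the minimum in \eqref{eq:k}, then $k\ge cd$, and the theorem follows with no logarithmic loss. This is always the case when $H=\infty$. Otherwise $k\ge\frac12(H/(20D))^2$. Then $B\sqrt k\ge H/\sqrt2$ and $\sqrt k\ge c\sqrt d/D$, and the theorem follows again.

It remains to treat $m<70\log(SA)$. Here $K\le Bd\le70B\log(SA)$, and an MDP is a turn-based game. So it suffices to prove the single-objective bound $T\ge cSAB/\epsilon^2$ for MDPs. Bounds of this kind are known \citep{wang2022}, and we include a proof that covers our range of parameters.

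Take the hard MDP with $k=1$. Let $R$ be the reward in the table with $\tau=1$, except that all probing pairs have reward $-7\lambda/8$. Use the single objective $(1+R)/2$. In model $0$, set all hidden values to $0$. In model $i$, set $\sigma^i=1$ and the others to $0$. Lemma~\ref{lem:span} still applies. Every probing pair has advantage $-7\lambda/8$, except pair $i$ in model $i$, which has advantage $\lambda/8$. Hence \eqref{eq:ub}, \eqref{eq:three} and \eqref{eq:lb} hold with models $i$ and $0$ in place of $\sigma$ and $\tilde\sigma$, and no output is correct in both.

The event that the output is correct for model $i$ thus has probability at least $3/4$ in model $i$ and at most $1/4$ in model $0$. One query at pair $i$ contributes divergence $-\frac p2\log(1-\alpha^2)\le p\alpha^2$. Pinsker's inequality gives $p\alpha^2\EE_0[T_i]\ge1/2$. Summing over $i$ yields $T\ge n/(2p\alpha^2)\ge cSAB/\epsilon^2$.
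\end{proof}

\end{document}
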